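# A HORIZON-FREE RELATION BETWEEN STOCHASTIC-ORDER CONSTRAINTS AND NESTED MEASURES OF RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multistage stochastic optimization problems on finite scenario trees and ask whether a time-consistent objective can replace a stochastic-order constraint on the total cost. Suppose that the costs are nonnegative and that some policy meets the benchmark $Y$. We prove that a composition of law-invariant convex measures of risk, chosen for the problem and depending on the node, has an optimal policy whose total cost is smaller than $3Y$ in the increasing convex order. The factor does not depend on the tree or on the number of stages $T$, and it cannot be reduced below $4/3$. For compositions of coherent measures or distortions, the best factor lies between $T/(3\ln T)$ and $T+2$ when $T\ge3$. If the benchmark is nonnegative but other costs may be negative, the best factor is exactly $T$ for convex measures, and no factor suffices for coherent measures when $T\ge 2$.

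*2020 Mathematics Subject Classification:* 90C15, 90C25, 91B05, 60E15, 60G42.

*Key words:* stochastic dominance, time consistency, convex measures of risk, distortions, martingale inequalities, stochastic programming.

## 1. Introduction

Risk aversion enters a sequential decision problem in two principal ways. One may prescribe a benchmark for the distribution of the cost, or one may evaluate the cost recursively, stage by stage. The first approach controls the distribution of the outcome. The second gives time-consistent decisions and dynamic programming equations, but its effect on that distribution is hard to see. We determine how much of the first can be obtained from the second.

Let $\Omega$ be a finite set of scenarios with positive probabilities, and let
$$\{\emptyset,\Omega\}=\mathcal F_0\subset\mathcal F_1\subset\dots\subset\mathcal F_T=2^\Omega .$$
A policy is an adapted sequence $x=(x_0,\dots,x_T)$ of decision vectors. We denote the set of feasible policies by $\mathcal D$ and the random total cost of $x$ by $c(x)$. The model with a benchmark $Y$ is
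$$\min_x\ \mathbb E[c(x)]\quad\text{s.t.}\quad c(x)\preceq_{\rm ic}Y,\quad x\in\mathcal D,\tag{1}$$
where $\preceq_{\rm ic}$ is the increasing convex order, the form that second-order dominance takes for costs. The recursive model is
$$\min_x\ \varrho_1\big[\varrho_2\big[\cdots\varrho_T[c(x)]\cdots\big]\big]\quad\text{s.t.}\quad x\in\mathcal D.\tag{2}$$
At every node of time $t-1$, the mapping $\varrho_t$ applies a law-invariant measure of risk to the conditional distribution of its argument. This measure may depend on the node.

For $T=1$ the two models are linked by duality. The multiplier of the order constraint can be read as a utility function, a distortion, or a coherent measure of risk [5, 6, 7]. Dentcheva [4] sought the same link for $T=2$, using the sequential order constraints of [8]. Her Lagrangian problems contain compositions of measures implied by the benchmark, but she points out that they are not equivalent to the nested model. This leaves the following question.

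*If some policy meets the benchmark, does a nested model (2), with no order constraint, have an optimal policy that nearly meets it?*

We look for the smallest $C$ such that, in every convex problem with an attainable benchmark $Y\ge0$, some model (2) has an optimal policy with $c(x)\preceq_{\rm ic}CY$. Our results are as follows.

| One-step measures | All costs nonnegative | Costs of either sign |
|---|---|---|
| convex ($T\ge2$) | $4/3\le C\le 3$ | $C=T$ |
| coherent, or distortions ($T\ge3$) | $T/(3\ln T)\le C\le T+2$ | no finite $C$ |

The main result is the bound $3$, which holds for every horizon. It is a statement about the distribution, so a single time-consistent policy is within a factor of three of the benchmark for all law-invariant coherent measures of risk at once. At the price of an arbitrarily small additive error, the nested model can be chosen so that *all* of its optimal policies have this property. We may take for $Y$ the total cost of a solution of (1), or of the model in [4].

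The table shows that a bound independent of $T$ needs nonnegative costs and needs measures that are not positively homogeneous. We also show that the dependence on the node cannot be dropped.

The paper is organized as follows. Section 2 collects definitions and discusses earlier work. Section 3 gives optimality conditions for (2) and a fixed-point principle. The main theorem is proved in Section 4. Section 5 treats coherent measures and distortions, and Section 6 treats costs of either sign.

## 2. Stochastic orders and nested measures of risk

We write $a_+=\max(a,0)$ and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For integrable random variables, $X\preceq_{\rm ic}Y$ means that $\mathbb E(X-\eta)_+\le\mathbb E(Y-\eta)_+$ for all $\eta\in\mathbb R$. Equivalently, $\mathrm{AVaR}_\alpha[X]\le \mathrm{AVaR}_\alpha[Y]$ for all $\alpha\in(0,1]$, where
$$\mathrm{AVaR}_\alpha[X]=\max\{\mathbb E[\zeta X]:\ 0\le\zeta\le1/\alpha,\ \mathbb E\zeta=1\};$$
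see [9, 14]. In particular, $X\preceq_{\rm ic}Y$ implies $\max X\le\max Y$ for finitely valued variables.

**Definition 2.1.** A *convex measure of risk* is a real, convex, monotone, law-invariant functional $r$ on the bounded random variables of an atomless space, with $r[0]=0$ and $r[U+a]=r[U]+a$ for $a\in\mathbb R$. It is *coherent* if it is also positively homogeneous.

By law invariance, $r$ can be applied on any finite probability space. It is consistent with $\preceq_{\rm ic}$ (see [9, Section 4.5]). Hence averaging $U$ over an event does not increase $r[U]$, and $r[U]\ge\mathbb EU$.

For a bounded $q\ge0$ with $\mathbb Eq=1$, the *spectral* measure
$$\sigma_q[U]=\int_0^1F_U^{-1}(p)\,F_q^{-1}(p)\,dp$$
is coherent. It is the distortion functional of the convex function $p\mapsto\int_0^pF_q^{-1}$. By the Hardy–Littlewood inequality, $\sigma_q[U]\ge\mathbb E[qU]$, with equality if $q$ is a nondecreasing function of $U$.

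The atoms of $\mathcal F_t$ are the *nodes* of time $t$. The *successors* of a node of time $t-1$ are the nodes of time $t$ that it contains.

**Definition 2.2.** Assign a convex measure of risk $r_\nu$ to every node $\nu$ of time less than $T$. The *value process* of a cost $X$ is given by $V_T=X$ and, on each node $\nu$ of time $t-1$, by $V_{t-1}=r_\nu[V_t]$, computed under $P(\cdot\,|\nu)$. We call $\varrho[X]=V_0$ a *nested convex measure*. It is *nested coherent* or *nested spectral* if all $r_\nu$ are coherent or spectral, respectively.

Such compositions are the standard time-consistent objectives; see [17] and, for a recent characterization in the node-independent case, [2]. They rarely depend on the law of the total cost alone. On rich filtrations only the entropic measures and their limits do [13, 2]; the coherent case is treated in [18].

Several authors have compared static and nested criteria. Iancu, Petrik and Subramanian [11] approximate the values of a static coherent measure by those of a nested one, uniformly over all nonnegative costs. Closest to our question is the work of Asamov and Ruszczyński [1]. They adapt a time-consistent coherent approximation to a given problem on a finite tree by a cutting plane method, and they assess its quality numerically. Pflug and Pichler [16] decompose a static measure along a given policy by means of a change of measure. Shapiro and Li [19] make a given undominated policy time-consistent, using conditional measures that are not law-invariant. We are not aware of an earlier guarantee, in the sense of a stochastic order and uniform in the horizon, for the optimal policies of (2).

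We use the following assumptions.

**(A1)** The set $\mathcal D$ is nonempty, convex and compact, and $x\mapsto c(x)(\omega)$ is convex and continuous on $\mathcal D$ for every $\omega$.

**(A2)** $c(x)\ge0$ for all $x\in\mathcal D$.

**(A3)** The benchmark $Y$ is nonnegative, and $c(x^0)\preceq_{\rm ic}Y$ for some $x^0\in\mathcal D$.

Let $\mathcal X=\{c(x):x\in\mathcal D\}$ and $\mathcal C=\operatorname{conv}\mathcal X$. Under (A1), both sets are compact, and every element of $\mathcal C$ is pointwise no smaller than some element of $\mathcal X$.

Under (A3) we have $c(x^0)_+\preceq_{\rm ic}Y$. When proving upper bounds, we may therefore replace $Y$ by $c(x^0)_+$, and we do so. Then $Y$ is defined on $\Omega$, and
$$\min_{X\in\mathcal C}\mathbb E[ZX]\le\mathbb E[ZY]\qquad\text{for all }Z\ge0.\tag{3}$$

## 3. Optimality conditions

The first lemma is a stagewise form of the classical principle that efficient costs are ordered like their supporting prices [15].

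**Lemma 3.1.** *Assume (A1). Let $X\in\mathcal X$ minimize a nested convex measure $\varrho$ over $\mathcal X$, and let $V$ be its value process. Then $\mathcal F_t$-measurable $q_t\ge0$ with $\mathbb E_{t-1}q_t=1$ exist such that $X$ minimizes $\mathbb E[Z\,\cdot\,]$ over $\mathcal X$ for $Z=q_1\cdots q_T$, and:*

*(a) if $a,b$ are successors of the same node and $q_t(a)>q_t(b)$, then $V_t(a)\ge V_t(b)$;*

*(b) $\mathbb E_{t-1}V_t\le V_{t-1}$;*

*(c) if $\varrho$ is nested coherent, then $V_{t-1}=\mathbb E_{t-1}[q_tV_t]$.*

*Proof.* The function $\varrho$ is finite, convex and monotone. Thus $X$ minimizes it over the convex set $\mathcal X+\mathbb R^\Omega_+$, and $X$ minimizes $\mathbb E[Z\,\cdot\,]$ over that set for some $Z\in\partial\varrho[X]$. By the chain rule for monotone convex functions [10, Theorem D.4.3.1], $Z=q_1\cdots q_T$, where $q_t\in\partial r_\nu[V_t]$ on each node $\nu$ of time $t-1$. Monotonicity and translation equivariance give $q_t\ge0$ and $\mathbb E_{t-1}q_t=1$.

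Let $V'$ be obtained by averaging $V_t$ over $a\cup b$. Then
$$0\ge r_\nu[V']-r_\nu[V_t]\ge\mathbb E_{t-1}[q_t(V'-V_t)].$$
The last term is a positive multiple of $(q_t(a)-q_t(b))(V_t(b)-V_t(a))$, which proves (a). Statement (b) follows from $r_\nu\ge\mathbb E$, and (c) follows from positive homogeneity. $\square$

We now turn to a converse. For a random variable $Z>0$ we write $Z_t=\mathbb E_tZ$. We do not require $Z_0=1$.

**Definition 3.2.** An adapted process $V$ with increments $D_t=V_t-V_{t-1}$ is *aligned with* $Z$ if, on every node of time $t-1$, the variable $V_t$ is a nondecreasing function of $Z_t$ and
$$\mathbb E_{t-1}D_t\le0\le\mathbb E_{t-1}[Z_tD_t].$$

The aligned processes form a convex cone that contains the constants. This cone does not change if $Z$ is multiplied by a positive number.

**Lemma 3.3.** *Let $V$ be aligned with $Z>0$, let $\delta>0$, and put $X=V_T+\delta\ln Z$. Then a nested convex measure $\varrho$ exists such that*
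$$\varrho[X']\ge\varrho[X]+\mathbb E[Z(X'-X)]/Z_0\quad\text{for all }X',\tag{4}$$
*with equality only if $X'-X$ is constant.*

*Proof.* Put $\tilde V_t=V_t+\delta\ln Z_t$. Fix a node $\nu$ of time $t-1$ and work under $P(\cdot\,|\nu)$. Let $q=Z_t/Z_{t-1}$ and $D=\tilde V_t-\tilde V_{t-1}$. We construct $r_\nu$ such that
$$r_\nu[D]=0,\qquad r_\nu[U]\ge\mathbb E[q(U-D)],\tag{5}$$
with equality only if $U-D$ is constant.

Let $e[U]=\ln\mathbb E\exp U$ and $g=\exp(D)/\mathbb E\exp(D)$. By Jensen's inequality,
$$e[U]\ge e[D]+\mathbb E[g(U-D)],$$
with equality only if $U-D$ is constant. If $q\equiv1$, alignment gives $D=0$, and we take $r_\nu=e$.

Otherwise $\mathbb E\ln q<0<\mathbb E[q\ln q]$, and hence $\mathbb ED<0<\mathbb E[qD]$. Moreover, $D$ is a strictly increasing function of $q$, and it takes finitely many values. For small $\kappa>0$, the density $q'=(q-\kappa g)/(1-\kappa)$ is therefore positive and is an increasing function of $D$. For small $\kappa$ we also have
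$$\mathbb ED<a<\mathbb E[q'D],\qquad\text{where } a=-\kappa e[D]/(1-\kappa).$$
Put $b=\mathbb E[q'D]-a>0$ and
$$r_\nu[U]=(1-\kappa)\max\{\mathbb EU,\ \sigma_{q'}[U]-b\}+\kappa\,e[U].$$
This is a convex measure of risk; in particular, $r_\nu[0]=0$. The maximum equals $a$ at $U=D$, and it is always at least $a+\mathbb E[q'(U-D)]$. This proves (5).

By (5), $\tilde V$ is the value process of $X$. Let $V'$ be the value process of $X'$, and put $\Delta_t=V'_t-\tilde V_t$. Applying (5) to $U=V_t'-\tilde V_{t-1}$ gives
$$Z_{t-1}\Delta_{t-1}\ge\mathbb E_{t-1}[Z_t\Delta_t],$$
and (4) follows. Equality in (4) forces equality at every node. Then $\Delta_t=\Delta_{t-1}$ for all $t$, so $X'-X$ is constant. $\square$

The next lemma separates the optimization problem from the construction of aligned processes. As in equilibrium theory, it rests on Kakutani's fixed-point theorem [12].

**Lemma 3.4.** *Assume (A1). For $X\in\mathcal C$ and $Z>0$, let $S(X,Z)$ be a nonempty convex set of terminal values of processes aligned with $Z$. Suppose that the multifunction $S$ is uniformly bounded and has a closed graph relative to its domain. Then, for every $\delta>0$, there are $X\in\mathcal X$, $Z>0$ and $W\in S(X,Z)$ such that*
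$$X=W+\delta\ln Z,\qquad \mathbb E[ZX]=\min_{X'\in\mathcal C}\mathbb E[ZX'].$$
*Moreover, $X$ is the only minimizer over $\mathcal X$ of some nested convex measure.*

*Proof.* Let $\mathcal B$ be a compact convex set containing all values of $S$. For $(X,W)\in\mathcal C\times\mathcal B$, put $Z=\exp((X-W)/\delta)$. The multifunction
$$(X,W)\mapsto\operatorname*{argmin}_{X'\in\mathcal C}\mathbb E[ZX']\times S(X,Z)$$
has nonempty convex values and a closed graph, so it has a fixed point $(X,W)$. Some element of $\mathcal X$ is pointwise no larger than $X$. Since $Z>0$, that element equals $X$.

Take $\varrho$ from Lemma 3.3. By (4), $\varrho[X']\ge\varrho[X]$ on $\mathcal X$. In the case of equality, $X'-X$ is constant, and the constant is $\varrho[X']-\varrho[X]=0$. $\square$

## 4. Relations between order constraints and nested convex measures

We need an aligned process that ends below the indicator of $\{Z>1\}$ and still has a large expectation against $Z$. We obtain it from a pair of special functions, in the manner of Burkholder's method [3]. Define
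$$\varphi(z)=\begin{cases}(z-1)/3,&0<z\le2,\\ 1-4/(3z),&z\ge2,\end{cases}\qquad
G(z)=\begin{cases}0,&0<z\le1,\\ (z-1)^2/3,&1\le z\le2,\\ 2z/3-1,&z\ge2.\end{cases}$$
The function $\varphi$ is increasing and concave, with values in $(-1/3,1)$. The function $G$ is convex, and $G(z)\ge(2z/3-1)_+$. Furthermore,
$$z\varphi(z)-G(z)\ \text{ is convex},\qquad (z-1)\varphi_+(z)\ge G(z).\tag{6}$$
Indeed, $z\varphi(z)-G(z)$ equals $z(z-1)/3$ for $z\le1$ and $(z-1)/3$ for $z\ge1$. The second relation is trivial for $z\le 1$, and for $z\ge1$ it reduces to $\varphi(z)\le(z-1)/3$.

Given $Z>0$, put
$$D_t'=\varphi(Z_t)-\varphi(Z_{t-1}),\qquad D_t''=\varphi_+(Z_t)-\mathbb E_{t-1}\varphi_+(Z_t).$$
Consider the processes with $V_0=\varphi_+(Z_0)$ and increments $D_t=\theta_tD'_t+(1-\theta_t)D''_t$. Here $\theta_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable, equals $1$ on $\{Z_{t-1}>1\}$, and equals $0$ on $\{Z_{t-1}<1\}$. Let $\mathcal W(Z)$ be the set of their terminal values. The multifunction $\mathcal W$ is uniformly bounded, has nonempty convex values, and has a closed graph.

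**Lemma 4.1.** *These processes are aligned with $Z$, and every $W\in\mathcal W(Z)$ satisfies*
$$W\le\mathbf 1_{\{Z>1\}},\qquad\mathbb E[ZW]\ge\mathbb E(2Z/3-1)_+ .$$

*Proof.* We claim that
$$\begin{gathered}D_t\le\varphi_+(Z_t)-\varphi_+(Z_{t-1}),\qquad \mathbb E_{t-1}D_t\le0,\\ \mathbb E_{t-1}[Z_tD_t]\ge\mathbb E_{t-1}G(Z_t)-G(Z_{t-1}).\end{gathered}\tag{7}$$
It suffices to check (7) for $D'_t$ on $\{Z_{t-1}\ge1\}$ and for $D_t''$ on $\{Z_{t-1}\le1\}$.

In the first case, $\varphi(Z_{t-1})=\varphi_+(Z_{t-1})$, which gives the first inequality. The second follows from the concavity of $\varphi$. The third follows from the identity
$$\mathbb E_{t-1}[Z_tD'_t]=\mathbb E_{t-1}[Z_t\varphi(Z_t)]-Z_{t-1}\varphi(Z_{t-1})$$
and the convexity in (6).

In the second case, $\varphi_+(Z_{t-1})=G(Z_{t-1})=0$, and the first two inequalities are clear. By (6),
$$\mathbb E_{t-1}[Z_tD_t'']=\mathbb E_{t-1}[(Z_t-Z_{t-1})\varphi_+(Z_t)]\ge\mathbb E_{t-1}[(Z_t-1)\varphi_+(Z_t)]\ge\mathbb E_{t-1}G(Z_t).$$
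This proves (7).

On each node of time $t-1$, the increment $D_t$ is a nondecreasing function of $Z_t$. Since $G$ is convex, (7) shows that $V$ is aligned. Summation in (7) gives $V_T\le\varphi_+(Z)\le\mathbf 1_{\{Z>1\}}$ and
$$\mathbb E[ZV_T]=Z_0V_0+\sum_{t=1}^T\mathbb E[Z_tD_t]\ge Z_0\varphi_+(Z_0)-G(Z_0)+\mathbb EG(Z)\ge\mathbb EG(Z).\qquad\square$$

Next, we attach to each cost a utility function that concentrates on its largest violations of the order constraint. Fix $C>0$ and $\delta>0$. Let $0\le\eta_1<\dots<\eta_n$ be the values of $CY$, and put $\ell_i=\eta_{i+1}-\eta_i$ for $i<n$. For $X\in\mathcal C$ define
$$d_i=\mathbb E(X-\eta_i)_+-\mathbb E(CY-\eta_i)_+,\qquad \mu_i=\frac{\exp(d_i/\delta)}{\sum_j\exp(d_j/\delta)},$$
$$k_i=\mu_1+\dots+\mu_i,\qquad u(s)=\sum_{i=1}^n\mu_i(s-\eta_i)_+ .$$
The numbers $0<k_1<\dots<k_n=1$ depend continuously on $X$. Let $p_0=\min_\omega P(\omega)$.

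**Lemma 4.2.** *The following statements hold.*

*(a) If $X\ge0$, $Z>0$, and $X\le\eta_1+\sum_{i<n}\ell_i\mathbf 1_{\{Z>k_i\}}$ on $\{Z<1\}$, then $ZX\ge u(X)$.*

*(b) For every $z\ge0$, we have $\eta_1z+\sum_{i<n}\ell_i(z-k_i)_+\ge zCY-u(CY)$.*

*(c) If $\mathbb Eu(X)\le\mathbb Eu(CY)+\delta$, then $X\preceq_{\rm ic}CY+\delta(1+\ln n)/p_0$.*

*Proof.* (a) Where $Z\ge1$, we have $u(X)\le X\le ZX$. Where $Z<1$, let $j\le n-1$ be the number of indices $i$ with $k_i<Z$, and put $k_0=0$. Then $X\le\eta_{j+1}$, so $u(X)\le k_jX\le ZX$.

(b) On $\{CY=\eta_m\}$, the right-hand side equals $\eta_1z+\sum_{i<m}\ell_i(z-k_i)$.

(c) The hypothesis says that $\sum_i\mu_id_i\le\delta$. We have $d_i\ge\delta\ln\mu_i+\max_jd_j$ and $\sum_i\mu_i\ln\mu_i\ge-\ln n$. Hence $\max_jd_j\le\gamma$, where $\gamma=\delta(1+\ln n)$.

The function $\eta\mapsto\mathbb E(X-\eta)_+-\mathbb E(CY-\eta)_+$ is nondecreasing below $\eta_1$, convex between consecutive points $\eta_i$, and nonincreasing above $\eta_n$. It is therefore at most $\gamma$ everywhere. Finally, $\mathbb E(X-\gamma/p_0-\eta)_+$ is either zero or at most $\mathbb E(X-\eta)_+-\gamma$. In both cases it does not exceed $\mathbb E(CY-\eta)_+$. $\square$

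We can now prove the main result.

**Theorem 4.3.** *Assume (A1)–(A3). For every $\varepsilon>0$, a nested convex measure exists such that all optimal policies of problem (2) have the same total cost $X$, and*
$$X\preceq_{\rm ic}3Y+\varepsilon .$$
*There is also a nested convex measure for which some optimal policy satisfies $c(x)\preceq_{\rm ic}3Y$.*

*Proof.* Take $C=3$ and $\delta=\varepsilon p_0/(1+\ln n)$. Define
$$S(X,Z)=\eta_1+\sum_{i<n}\ell_i\,\mathcal W(Z/k_i),$$
where the $k_i$ are those attached to $X$. By Lemma 4.1, this multifunction meets the hypotheses of Lemma 3.4. We obtain $X=W+\delta\ln Z$ with $W\in S(X,Z)$. This $X$ is the only optimal cost for a nested convex measure, and $\mathbb E[ZX]\le\mathbb E[ZY]$ by (3).

We estimate $\mathbb E[ZX]$ from below in two ways. On $\{Z<1\}$, Lemma 4.1 gives
$$X\le W\le\eta_1+\sum_{i<n}\ell_i\mathbf 1_{\{Z>k_i\}}.$$
Since $X\ge0$ by (A2), Lemma 4.2(a) yields
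$$\mathbb E[ZX]\ge\mathbb Eu(X).\tag{8}$$
Next we use Lemma 4.1, the inequality $z\ln z\ge-1$, and Lemma 4.2(b) with $z=2Z/3$:
$$\begin{aligned}\mathbb E[ZX]&\ge\eta_1\mathbb EZ+\sum_{i<n}\ell_i\,\mathbb E(2Z/3-k_i)_+-\delta\\&\ge2\,\mathbb E[ZY]-\mathbb Eu(3Y)-\delta.\end{aligned}\tag{9}$$
Adding (8) and (9), and using $\mathbb E[ZX]\le\mathbb E[ZY]$, we get
$$\mathbb Eu(X)\le\mathbb Eu(3Y)+\delta .$$
Lemma 4.2(c) proves the first assertion.

For the second, let $\varepsilon\downarrow0$. Every convex measure of risk satisfies $|r[U]|\le\|U\|_\infty$, and the conditions of Definition 2.1 are preserved by pointwise limits. By Tychonoff's theorem, the measures $r_\nu$ converge pointwise along a subnet, and we may assume that the optimal costs converge in $\mathcal X$. All these measures are 1-Lipschitz in the supremum norm. Hence optimality passes to the limit, and so does the order relation. $\square$

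**Corollary 4.4.** *Assume (A1)–(A3). The cost $X$ in Theorem 4.3 satisfies $R[X]\le3R[Y]+\varepsilon$ for all coherent measures of risk $R$ simultaneously, provided that $Y$ is bounded. In particular, for any such $R$, a nested convex measure exists all of whose optimal policies satisfy*
$$R[c(x)]\le3\min_{x'\in\mathcal D}R[c(x')]+\varepsilon .$$

*Proof.* The measure $R$ is consistent with $\preceq_{\rm ic}$ and positively homogeneous. For the second statement, let $Y$ minimize $R$ over $\mathcal X$. $\square$

The next two propositions show that some loss is unavoidable and that the measures must be allowed to depend on the node. Here and below, an example with $T=2$ extends to longer horizons by appending stages without branching. In all examples, the decisions are made at time $0$.

**Proposition 4.5.** *For every $C\in(0,4/3)$, there is a problem with $T=2$ satisfying (A1)–(A3) in which no optimal policy of any nested convex measure satisfies $c(x)\preceq_{\rm ic}CY$.*

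*Proof.* Let the nodes $A$ and $B$ of time $1$ have probability $1/2$ each. The node $A$ does not branch, and $B$ contains a scenario $H$ with $P(H|B)=\delta$. For $x\in[0,1]$, put
$$c(x)=\big(1+(1-\delta)x\big)\mathbf 1_A+(1-x)\mathbf 1_B+(2/\delta)\mathbf 1_H,\qquad Y=c(0).$$
At an optimal $x$, Lemma 3.1(b) gives $V_1(B)\ge3-x>V_1(A)$. Hence $q_1(A)\le1\le q_1(B)$ by Lemma 3.1(a). Thus $\mathbb E[Zc(\cdot)]$ is strictly decreasing, and $x=1$. We have $\mathrm{AVaR}_{1/2}[Y]=3$, while
$$\mathrm{AVaR}_{1/2}[c(1)]=2+(1-\delta)(2-\delta)\to4\quad\text{as }\delta\downarrow0.\qquad\square$$

**Proposition 4.6.** *For every $C>0$, there is a problem with $T=2$ satisfying (A1)–(A3) with the following property. If a nested convex measure uses the same $r_\nu$ at all nodes of time $1$, then none of its optimal policies satisfies $c(x)\preceq_{\rm ic}CY$.*

*Proof.* Fix $K>4C+1$. Let $B$ and $H$ be independent events of probability $\beta=1/(2K^2)$, and let $B$ generate $\mathcal F_1$. For $x\in[0,1]$ and $y\in[0,K]$, put
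$$c(x,y)=1-x+Kx\,\mathbf 1_{H\setminus B}+\big((K-y)/2+Ky\,\mathbf 1_H\big)\mathbf 1_B .$$
Let $Y=c(0,K)=1+K^2\mathbf 1_{B\cap H}$. The Average Value at Risk of $Y$ is at most $2$ at each of the levels $P(H\setminus B)$ and $P(B)$. Hence $c(x,y)\preceq_{\rm ic}CY$ implies $Kx\le2C$ and $K-y\le4C$. In particular, $x<1<y$.

Suppose that such a pair is optimal. Let $r$ be the common measure at time $1$, and put $g(s)=r[Ks\mathbf 1_H]$. This function is convex and nondecreasing. Apart from the common term $1-x$, the values at time $1$ are $g(x)$ outside $B$ and $(K-y)/2+g(y)$ on $B$.

Comparison with the policy $(1,y)$ gives $g(1)-g(x)\ge1-x$. By convexity, $g(y)-g(1)\ge y-1$. Replacing $y$ by $1$ therefore strictly lowers the value on $B$, which remains at least as large as the value outside $B$.

The function $s\mapsto r_\Omega[s\mathbf 1_B]$ is convex, vanishes at $0$, and is at least $\beta s$. It is thus strictly increasing for $s\ge0$. So the replacement strictly lowers the objective, a contradiction. $\square$

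## 5. Relations to coherent measures of risk and distortions

The nested measures studied in [4] are coherent measures and distortions. For these classes, the conclusion of Theorem 4.3 fails with any constant factor, and the loss is linear in the horizon up to a logarithm.

**Theorem 5.1.** *(i) Assume (A1)–(A3). Some nested spectral measure has an optimal policy with $c(x)\preceq_{\rm ic}(T+2)Y$.*

*(ii) For $T\ge3$ and $0<C<T/(3\ln T)$, there is a problem satisfying (A1)–(A3) in which no optimal policy of any nested coherent measure satisfies $c(x)\preceq_{\rm ic}CY$.*

*Proof.* (i) We use the notation of Lemma 4.2 with $C=T+2$. For $X\in\mathcal C$, put
$$h(z)=\eta_1+\sum_{i<n}\ell_i(1-k_i/z)_++\delta(z-1/z).$$
This is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. It is jointly continuous in $(X,z)$, and $zh(z)$ is convex.

Choose $M$ with $\mathcal C\subset[0,M]^\Omega$. Given $X\in\mathcal C$ and an adapted process $V$ with values in $[0,M]$, define recursively
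$$Z_t=h^{-1}(V_t+a_t).$$
Here $a_0=0$, and $a_t$ is the unique $\mathcal F_{t-1}$-measurable variable for which $\mathbb E_{t-1}Z_t=Z_{t-1}$. The variable $Z=Z_T$ depends continuously on $(X,V)$. Kakutani's theorem applies to the multifunction
$$(X,V)\mapsto\operatorname*{argmin}_{X'\in\mathcal C}\mathbb E[ZX']\times\big\{(\mathbb E_t[ZX]/Z_t)_{t=0}^T\big\}.$$
At a fixed point, $X\in\mathcal X$ minimizes $\mathbb E[Z\,\cdot\,]$, $V_T=X$, and $Z_tV_t$ is a martingale.

On each node $\nu$ of time $t-1$, the density $q_t=Z_t/Z_{t-1}$ is an increasing function of $V_t$. Take $r_\nu=\sigma_{q_t}$. Then $\varrho[X']\ge\mathbb E[ZX']/Z_0$ for all $X'$, with equality at $X'=X$. Hence $X$ is optimal for this nested spectral measure.

The convexity of $zh(z)$ gives
$$Z_{t-1}(V_{t-1}+a_t)=\mathbb E_{t-1}[Z_th(Z_t)]\ge Z_{t-1}(V_{t-1}+a_{t-1}),$$
so $a_t\ge a_{t-1}$. Every node has a successor with $Z_t\le Z_{t-1}$. Since $V_t\ge0$, at that successor we have
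$$a_t\le h(Z_t)\le h(Z_{t-1})=V_{t-1}+a_{t-1}.$$
Consequently, $0\le a_T\le V_0+\dots+V_{T-1}$. As $h(Z)=X+a_T$, we obtain
$$X\le h(Z),\qquad \mathbb E[Zh(Z)]\le(T+1)\,\mathbb E[ZX].$$
The first inequality and Lemma 4.2(a) give $\mathbb E[ZX]\ge\mathbb Eu(X)$. The second and Lemma 4.2(b) give
$$(T+1)\,\mathbb E[ZX]\ge C\,\mathbb E[ZY]-\mathbb Eu(CY)-\delta.$$
Adding these estimates and using (3), we find $\mathbb Eu(X)\le\mathbb Eu(CY)+\delta$. We apply Lemma 4.2(c) and let $\delta\downarrow0$ along a sequence for which $X$ and all $q_t$ converge. The limit proves (i).

(ii) Let $S_0=\Omega$. For $t=1,\dots,T$, the node $S_{t-1}$ has three successors: $S_t$ with conditional probability $\delta$, $N_t$ with conditional probability $\delta/(2T)$, and the remainder. Only the nodes $S_t$ branch further. Put $b_t=\delta^{-t/2}$. For $x,y_1,\dots,y_T\in[0,1]$, define
$$c(x,y)=\sum_{t=1}^Tb_t\big[(2-x-y_t)\mathbf 1_{S_t}+Ty_t\mathbf 1_{N_t}\big]+b_T\,T^{x}\,\mathbf 1_{S_T},\qquad Y=c(0,0).$$
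Assumptions (A1)–(A3) hold.

Let $\alpha_t=P(N_t)=\delta^t/(2T)$. By subadditivity, as $\delta\downarrow0$,
$$\mathrm{AVaR}_{\alpha_t}[Y]\le3\sum_{s\le t}b_s+\frac3{\alpha_t}\sum_{s>t}b_s\delta^s=(3+o(1))\,b_t .$$
Also $\max Y=(3+o(1))b_T$. Put $K=T/\ln T$, so that $3C<K<T$. For small $\delta$, every cost $X=c(x,y)\preceq_{\rm ic}CY$ satisfies
$$X(N_t)<Kb_t\quad(t=1,\dots,T),\qquad X(S_T)<Kb_T.\tag{10}$$
In particular, $x<1$ and $y_t<1$ for all $t$.

Suppose that such an $X$ is optimal for a nested coherent measure. Take $Z$ from Lemma 3.1, and let $Q$ be the probability measure with density $Z$. Then
$$\mathbb E_QY\ge\mathbb E_QX=\varrho[X]\ge\mathbb EX>0,$$
so $Q(S_1)>0$. The pair $(x,y)$ minimizes $\mathbb E_Qc$. Since $x<1$, the derivative with respect to $x$ is nonnegative:
$$\sum_{t=1}^Tb_tQ(S_t)\le m\ln T,\qquad\text{where } m=b_TT^xQ(S_T).$$
Thus $m>0$, all $Q(S_t)$ are positive, and $b_tQ(S_t)\le m/K$ for some $t$.

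The derivative with respect to this $y_t$ is also nonnegative, that is, $TQ(N_t)\ge Q(S_t)$. This means that $q_t(N_t)\ge2q_t(S_t)>0$. By Lemma 3.1(a) and (c),
$$X(N_t)\ge V_t(S_t)=\mathbb E_Q[X|S_t]\ge m/Q(S_t)\ge Kb_t,$$
which contradicts (10). $\square$

## 6. Costs of either sign

By translation equivariance, Theorem 4.3 applies to any problem once costs are measured from a common lower bound. If that bound is far below the benchmark, the resulting estimate is weak. We now drop (A2) and keep only the benchmark nonnegative. In this setting the best factor can be determined exactly.

**Theorem 6.1.** *(i) Assume (A1) and (A3). Then both assertions of Theorem 4.3 hold with $TY$ in place of $3Y$.*

*(ii) For $T\ge2$ and $0<C<T$, there is a linear problem satisfying (A1) and (A3) in which no optimal policy of any nested convex measure satisfies $c(x)\preceq_{\rm ic}CY$.*

*(iii) For nested coherent measures, the conclusion of (ii) holds for every $C>0$ and every $T\ge2$.*

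*Proof.* (i) Put $M_t=\mathbb E_tY\ge0$, and fix $\delta>0$ and $Z>0$. On each node of time $t-1$, consider the $\mathcal F_t$-measurable variables $R$ that satisfy $\mathbb E_{t-1}R=M_{t-1}$ and, conditionally on the node, $R\preceq_{\rm ic}M_t$. They form a compact convex set containing $M_t$. Let $R_t$ be the maximizer over this set of
$$\mathbb E_{t-1}\big[Z_tR-\tfrac\delta2R^2\big].$$
It is unique and depends continuously on $Z$.

If two successors satisfied $Z_t(a)\le Z_t(b)$ and $R_t(a)>R_t(b)$, then averaging $R_t$ over $a\cup b$ would strictly increase the objective. Hence $R_t$ is a nondecreasing function of $Z_t$ on the node. The increments $R_t-M_{t-1}$ have conditional mean zero and nonnegative conditional covariance with $Z_t$. The process that starts at $M_0$ and has these increments is therefore aligned with $Z$. Its terminal value is
$$W=\sum_{t=1}^TR_t-\sum_{t=1}^{T-1}M_t\le\sum_{t=1}^TR_t .$$
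Since $R_t\preceq_{\rm ic}M_t\preceq_{\rm ic}Y$ and $\mathrm{AVaR}_\alpha$ is subadditive, we have $W\preceq_{\rm ic}TY$. Comparing $R_t$ with $M_t$ gives $\mathbb E[Z_tR_t]\ge\mathbb E[Z_tM_t]-\frac\delta2\mathbb EY^2$. Consequently,
$$\mathbb E[ZW]\ge\mathbb E[ZY]-\tfrac\delta2\,T\,\mathbb EY^2 .$$

Apply Lemma 3.4 with $S(X,Z)=\{W\}$. For the resulting $X=W+\delta\ln Z$, inequality (3) yields $\mathbb E[Z\ln Z]\le\frac T2\mathbb EY^2$. Since $z\ln z\ge-1$, it follows that $\ln Z\le L$ for a constant $L$ independent of $\delta$. Thus $X\preceq_{\rm ic}TY+L\delta$, which proves the first assertion. The second follows by the limit argument used for Theorem 4.3.

(ii) For this part and the next, we use one family of problems. Given a density $Z^*>0$ and a benchmark $Y$ with values in $\{0,1\}$, let $c(x)=x$ and
$$\mathcal D=\{x\in\mathbb R^\Omega:\ \mathbb E[Z^*x]=\mathbb E[Z^*Y],\ x\le C+1\}.$$
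This is a polytope containing $Y$. If an optimal $X$ satisfies $X\preceq_{\rm ic}CY$, then $X\le C$, so the inequality constraints are inactive. The density in Lemma 3.1 must then be $Z^*$, and $q_t=Z_t^*/Z_{t-1}^*$.

Choose $\kappa\in(0,1)$ with $T(2-\kappa)>2C$. Let $S_0=\Omega$. The node $S_{t-1}$ has successors $S_t$, $H_t$ and $L_t$, with conditional probabilities $\delta^3$, $\delta^2$ and $1-\delta^2-\delta^3$. Only the nodes $S_t$ branch further. Put $Y=\mathbf 1_{S_T}$.

Define two martingales $Z^*_t$ and $\zeta_t$, both starting at $1$, by
$$Z_t^*(S_t)=t(2-\kappa),\qquad Z^*_t(H_t)=t(2-\kappa)+\delta,\qquad\zeta_t(S_t)=\delta,\qquad\zeta_t(H_t)=2 .$$
The values on $L_t$ are determined by the martingale property. They differ from the values on $S_{t-1}$ by $O(\delta^2)$. For small $\delta$, we therefore have
$$0<\zeta_T\le2,\qquad 0<Z^*_t(L_t)<Z_t^*(S_t)<Z^*_t(H_t),\qquad \zeta_t(S_t)\le Z^*_t(S_t).$$
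Let $\Gamma_t$ be the increment of $\zeta-Z^*$ at time $t$. It is at least $\kappa-2\delta$ on $H_t$ and at least $-2$ on $S_t$. For small $\delta$, both $\mathbb E[\Gamma_t\mathbf 1_{H_t}]$ and $\mathbb E[\Gamma_t\mathbf 1_{H_t\cup S_t}]$ are nonnegative.

Suppose that $X\preceq_{\rm ic}CY$ is optimal, and let $D_t$ be the increments of its value process. They vanish outside $S_{t-1}$. Lemma 3.1(a) gives $D_t(L_t)\le D_t(S_t)\le D_t(H_t)$. Thus, on $S_{t-1}$, the variable $D_t$ is a constant plus a nonnegative combination of $\mathbf 1_{H_t}$ and $\mathbf 1_{H_t\cup S_t}$. Since $\mathbb E_{t-1}\Gamma_t=0$, we get $\mathbb E[\Gamma_tD_t]\ge0$. Also $\mathbb E_{t-1}D_t\le0$ by Lemma 3.1(b). Hence
$$\mathbb E[(\zeta_T-Z^*)X]=\sum_{t=1}^T\Big(\mathbb E[\Gamma_tD_t]+\mathbb E\big[(\zeta_{t-1}-Z^*_{t-1})\,\mathbb E_{t-1}D_t\big]\Big)\ge0 .$$
It follows that
$$\mathrm{AVaR}_{1/2}[X]\ge\mathbb E[\zeta_TX]\ge\mathbb E[Z^*Y]=T(2-\kappa)P(S_T)>2C\,P(S_T)=C\,\mathrm{AVaR}_{1/2}[Y],$$
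a contradiction.

(iii) Use the tree of Proposition 4.5, with $Y=\mathbf 1_H$. Let $Z^*$ equal $4/3$ on $A$, $1/(3\delta)$ on $H$, and $1/(3(1-\delta))$ on $B\setminus H$. Then $Z^*_1(A)=4/3$, $Z_1^*(B)=2/3$, and $\mathbb E[Z^*Y]=1/6$.

Suppose that $X\preceq_{\rm ic}CY$ is optimal for a nested coherent measure. Lemma 3.1 gives
$$X(A)=V_1(A)\ge V_1(B),\qquad \tfrac23V_1(A)+\tfrac13V_1(B)=\mathbb E[Z^*X]=\tfrac16 .$$
Hence $\mathrm{AVaR}_{1/2}[X]\ge X(A)\ge1/6$. Since $\mathrm{AVaR}_{1/2}[Y]=\delta$, this is impossible when $\delta<1/(6C)$. $\square$

To summarize, the exact one-stage correspondence between order constraints and measures of risk fails already for two stages. For convex problems with nonnegative costs on finite trees, it survives up to a factor of three for every horizon, provided that the one-step measures may depend on the node and need not be positively homogeneous. The guarantee concerns the distribution of the total cost as seen from the root.

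Several questions remain open. We have not determined the best constant in $[4/3,3]$, or whether the logarithm in Theorem 5.1 is needed. Our proofs use finite trees and a fixed-point theorem, so they give neither an extension to general filtrations nor an efficient method for computing the implied measures.
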